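\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The critical ratio of gap junction strength to leakage in a mean-field network of excitatory stochastic neurons with steep firing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-field equation for a homogeneous network of excitatory stochastic neurons with spiking rate $V^n$, leakage $\alpha$ and gap junctions of strength $\lambda$, in units where the chemical coupling is one. For steep rates, and leakage at least of order $n^{-2}$, we prove that the critical ratio $\lambda/\alpha$ for oscillations is $2$. Precisely, fix $R<2$ and $\alpha_0>0$. If $n$ is large enough, $\alpha\ge\alpha_0/n^2$ and $\lambda\le R\alpha$, then every solution with compactly supported initial distribution converges to an invariant distribution. For every fixed ratio $\lambda/\alpha>2$ and all large $n$, there is a leakage of order $n^{-2}$ for which non-constant periodic solutions exist. We also show that there are at most two non-trivial invariant distributions for every $n\ge2$. For $\alpha$ and $\lambda$ of order $n^{-2}$ and $n\to\infty$, we compute the curve on which the more active one loses stability. This curve shows that leakage can destabilize a state that is stable without it. The lower bound on $n$ is not explicit, and the stability of the periodic solutions is not determined.
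\end{abstract}

\tableofcontents

\section{Introduction}

A large population of similar neurons can fire at a constant total rate, or it can organize its spikes into a collective rhythm. Mean-field limits turn this alternative into a mathematical question: do the solutions of a nonlinear transport equation converge, or can they oscillate? Electrical synapses, or gap junctions, are a natural source of rhythms because they pull the membrane potentials together. They are especially relevant in the developing brain, where they are common and where chemical transmission is largely depolarizing. Leakage also pulls the potentials together, but towards rest rather than towards their mean. We ask how strong gap junctions must be, compared with leakage, before a purely excitatory network can oscillate.

The model comes from Galves and L\"ocherbach \cite{GL} and De Masi, Galves, L\"ocherbach and Presutti \cite{DGLP}. Each neuron spikes at a rate that depends on its potential, is then reset, and excites all the others. Without leakage, Fournier and L\"ocherbach \cite{FL} identified the invariant distributions. When gap junctions are also absent they proved convergence, and local exponential stability was obtained in \cite{DV2}. With leakage but no gap junctions, Robert and Touboul \cite{RT} found multiple invariant distributions for superlinear power rates. Cormier \cite{C} gave a spectral criterion for local stability and proved their bistability conjecture in a particular instance. Still without gap junctions, Cormier, Tanr\'e and Veltz proved global convergence for weak coupling \cite{CTV1}, and a Hopf bifurcation theorem whose spectral hypotheses they verified in a toy model \cite{CTV2}.

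With gap junctions, Drogoul and Veltz \cite{DV1} found oscillations numerically for rates $V^n$ with high powers. Via \cite{Via} studied leakage $\alpha$ and gap junctions $\lambda$ together. That work parametrized the invariant distributions and observed that oscillations survive weak leakage for $n=7$. It left open the critical gap junction strength, and asked whether leakage can itself make the stationary state lose stability. The onset of gap junction rhythms has been computed in other models, for noisy integrate-and-fire neurons in \cite{OBH} and for an exactly reducible population of quadratic integrate-and-fire neurons in \cite{P}.

Our main result is that, for steep rates, \emph{the critical ratio $\lambda/\alpha$ is two}. Fix $R<2$ and $\alpha_0>0$, and let $n$ be large. If $\lambda\le R\alpha$ and $\alpha\ge\alpha_0/n^2$, every compactly supported solution converges (Theorem \ref{main}). This excludes periodic and irregular persistent activity of any amplitude, whether stable or not. For every fixed ratio above two, periodic solutions exist for all large $n$ at a suitable leakage of order $n^{-2}$ (Theorem \ref{periodic}). This is the natural scale, since at a fixed ratio it is the order of the largest leakage that allows an active stationary state. On this scale we also find the limiting stability boundary of the active state (Theorem \ref{local}). For large $n$, it locates the critical gap junction strength and shows that leakage can indeed cause the loss of stability.

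The proof measures time by the number of spikes emitted, a change of clock used for integrate-and-fire equations in, for instance, \cite{DZ}. In this clock every solution that does not die out eventually obeys a small perturbation of a scalar integral equation. We then use an energy argument in the tradition of Popov and of Levin and Nohel \cite{LN,GLS}. The kernel changes sign, and the constant $2$ comes from the classical Cusa--Huygens inequality.

Section \ref{model} describes the model and section \ref{methods} derives the integral equation. Section \ref{stationary} counts the invariant distributions. Section \ref{stability} contains the results on convergence, stability and oscillations, and section \ref{conclusions} discusses what remains open.

\section{Model}\label{model}

The distribution $p_t$ of membrane potentials $V\ge0$ solves
\begin{equation}\label{pde}
\partial_tp+\partial_V(cp)=-\phi(V)p+\rho(t)\delta_0,\qquad
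c=-\alpha V-\lambda(V-m(t))+W\rho(t).
\end{equation}
Here $\phi(V)=(\gamma V)^n$ is the spiking rate, $m=\int V\dd p_t$ is the mean potential and $\rho=\int\phi\dd p_t$ is the activity. Measuring potentials in units of $W$ and time in units of $(\gamma W)^{-n}$, we take $W=\gamma=1$. This does not change $\lambda/\alpha$. Throughout, $n\ge2$ is an integer, $\alpha,\lambda\ge0$, and
\[
\mu=\alpha+\lambda>0,\qquad \ell=\lambda/\mu\in[0,1].
\]
Thus $\lambda<2\alpha$ means $\ell<2/3$.

A \emph{solution} is a weak solution consisting of probability measures whose supports are bounded locally in time. Equivalently, $p_t$ is the law of a neuron that follows $\dot V=c$ and jumps to $0$ at rate $V^n$. Distances between distributions are measured in the Wasserstein metric $W_1$.

Since $\int V^{n-1}(V-m)\dd p_t\ge0$, Jensen's inequality gives
\begin{equation}\label{rho}
\dot\rho=n\int V^{n-1}c\dd p_t-\int V^{2n}\dd p_t\le n\rho^{2-1/n}-\rho^2 .
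\end{equation}
The top $U(t)$ of the support moves along a characteristic, so
\begin{equation}\label{top}
\dot U=\rho+\lambda m-\mu U\le\rho-\alpha U .
\end{equation}
Hence $\rho$, $m\le\rho^{1/n}$ and $U$ are bounded for $t\ge0$ in terms of $U(0)$ and the parameters. All coefficients are Lipschitz on bounded sets. The usual coupling and Gronwall argument (see \cite{FL,RT}) therefore gives existence, uniqueness and continuous dependence for initial distributions supported in any fixed compact interval.

Call a solution \emph{persistent} if it is defined for all $t\in\mathbb R$, with $\sup U<\infty$ and $\inf\rho>0$.

\begin{lemma}\label{dich}
Let $\alpha>0$. A solution either converges to the dead state $\delta_0$, or satisfies $U\ge\alpha^{1/(n-1)}$ at all times and $\inf_{t\ge0}\rho>0$. In the second case, every sequence of translates $p_{t_j+\cdot}$ with $t_j\to\infty$ has a subsequence converging locally uniformly to a persistent solution.
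\end{lemma}

\begin{proof}
By \eqref{top}, $\dot U\le U^n-\alpha U$, so $U\to0$ if it ever falls below $\alpha^{1/(n-1)}$. Otherwise \eqref{top} bounds from below the average of $\rho$ over all intervals of some fixed length. Since $\dot\rho\ge-(n\mu+\sup U^n)\rho$, it follows that $\inf\rho>0$. The last assertion follows from compactness, continuous dependence and a diagonal argument.
\end{proof}

\section{Methods}\label{methods}

\paragraph{The spike count as a clock.}
Use $\tau=\int_0^t\rho$ as time, write a prime for ${\rm d}/{\rm d}\tau$, and put $\nu=\mu/\rho$. The population now emits spikes at rate one, and $V'=1-\nu(V-\ell m)$ between spikes. A neuron has \emph{age} $a$ if its last spike occurred at $\tau-a$. Its potential and survival probability are
\begin{align}
V(\tau,a)&=\int_{\tau-a}^\tau\big(1+\ell m(s)\nu(s)\big)e^{-\int_s^\tau\nu}\dd s,\label{V}\\
S(\tau,a)&=e^{-\Lambda(\tau,a)},\qquad
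\Lambda(\tau,a)=\int_0^a\frac{V(\tau-a+u,u)^n}{\rho(\tau-a+u)}\dd u.\label{S}
\end{align}
In a persistent solution, a neuron that has not spiked recently has a spiking rate bounded below. Almost every neuron therefore has finite age, and
\begin{equation}\label{age}
p_\tau=\int_0^\infty S(\tau,a)\,\delta_{V(\tau,a)}\dd a .
\end{equation}

\paragraph{The integral equation.}
Let $g=e^{\gamma_E}$, where $\gamma_E$ is Euler's constant. Define $b$, $X=(x,w)$ and $y$ by
\begin{equation}\label{scaling}
\mu=\frac{gb}{n^2},\qquad \rho=\frac gn\,e^{-x},\qquad m=\frac12+\frac w{\sqrt n},\qquad y=e^x,
\end{equation}
so that $\nu=by/n$. Fix $B\ge1$ and let $\cB=[-B,B]\times[-1,1]$, with the maximum norm. For \emph{any} continuous $X$ with values in $\cB$, formulas \eqref{V}, \eqref{S} and \eqref{scaling} define the functions of $\tau$
\[
M=\int_0^\infty S\dd a,\qquad P=\int_0^\infty V^nS\dd a,\qquad Q=\int_0^\infty VS\dd a,
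\]
\[
\cF[X]=\Big(n(M-1)-\log\frac{nP}g,\ \sqrt n\big(Q-\tfrac12\big)\Big).
\]
A persistent solution has $M=1$, $P=\rho$ and $Q=m$, so $X=\cF[X]$. The term $n(M-1)$ vanishes on such solutions. It is included because it cancels the dependence of $P$ on the very recent past. Put
\[
k(r)=1-r-\frac\ell2,\qquad k*y(\tau)=\int_0^1k(r)y(\tau-r)\dd r .
\]

\begin{proposition}\label{reduction}
Write $\cF[X]=(b\,k*e^x,0)+\cE[X]$. There is a sequence $\eta_n\to0$, depending only on $B$, such that for large $n$, all $b\in(0,B]$, all $\ell\in[0,1]$ and all continuous $X,\tilde X$ with values in $\cB$,
\begin{equation}\label{lip}
|\cE[X]|\le\eta_n,\qquad
|\cE[X]-\cE[\tilde X]|(\tau)\le\eta_n\sup_{r\ge0}e^{-r}|X-\tilde X|(\tau-r).
\end{equation}
Moreover $nP$ is bounded above and below by positive constants.
\end{proposition}

\begin{proof}
Take $\tau=0$. Constants $K$ depend only on $B$.

\emph{Ages $a\le2$.} Let $M^0,P^0,Q^0$ be the integrals over these ages, and let $\cE^0$ be the corresponding remainder. They depend only on $X$ on $[-2,0]$. We allow $X$ to be complex, within a small uniform distance $\kappa$ of a function with values in $\cB$. Expanding \eqref{V}, for $0<u\le a\le2$,
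\[
V(u-a,u)=u-\frac{\xi_a(u)}n+O(un^{-3/2}),\qquad
\xi_a(u)=b\int_{-a}^{u-a}\Big(s+a-\frac\ell2\Big)y(s)\dd s .
\]
Consequently
\begin{equation}\label{power}
V(u-a,u)^n=u^n\exp\big(-\xi_a(u)/u+O(n^{-1/2})\big).
\end{equation}
The quotient $\xi_a(u)/u$ is bounded and has imaginary part $O(\kappa)$. It equals $\xi+O(|a-1|+|u-1|)$, where $\xi=\xi_1(1)=b\,k*y(0)$. These estimates use no regularity of $y$.

Fix $\kappa$ so small that the integrand in \eqref{S} has argument in $[-1,1]$ for large $n$. Then
\begin{equation}\label{dom}
a^{n+1}/K\le\re\Lambda(0,a)\le|\Lambda(0,a)|\le Ka^{n+1}.
\end{equation}
Substitute $a=1+s/n$ and $u=a-r/n$. Uniformly in $X$ and for bounded $s$, \eqref{power} gives
\[
V(0,a)^n=e^{s-\xi}+o(1),\qquad \Lambda(0,a)=Le^s+o(1),\qquad
L=\frac{e^{-\xi}}g\int_0^ne^{-r}y(-r/n)\dd r .
\]
The number $L$ stays in a compact subset of $\{\re L>0\}$. By \eqref{power} and \eqref{dom}, both $|S-\mathbf 1_{s<0}|$ and $|V^nS|$ are at most $Ke^{-|s|/K}$. Therefore $Q^0=\frac12+O(1/n)$ and
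\begin{align*}
n(M^0-1)&=\int_{\mathbb R}\big(e^{-Le^s}-\mathbf 1_{s<0}\big)\dd s+o(1)=-\gamma_E-\log L+o(1),\\
nP^0&=\int_{\mathbb R}e^{s-\xi}e^{-Le^s}\dd s+o(1)=e^{-\xi}/L+o(1).
\end{align*}
The terms $\log L$ and $\gamma_E$ cancel in $\cF$, leaving $\xi$. Thus $\cE^0\to0$ uniformly on the complex neighborhood. As $\cE^0$ is holomorphic there, Cauchy's estimate shows that its Lipschitz constant on real functions with values in $\cB$ also tends to zero. In the same way, $nP^0$ has a bounded Lipschitz constant.

\emph{Ages $a>2$.} Now $X$ is real. For large $n$, a neuron of age at least $3/2$ has potential at least $1.4$, and $\rho\le1$. Hence $\Lambda(0,a)\ge1.4^na/4$. Also $V(0,a)\le2a\le e^a$.

Differentiate in a direction whose value at time $-r$ is bounded by $e^r$. By \eqref{V}, the logarithmic derivative of $V(u-a,u)$ is at most $Ke^a/n$ in absolute value, so that of $\Lambda(0,a)$ is at most $Ke^a$. The integrands $S$, $VS$, $V^nS$ and their derivatives are thus bounded by
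\[
K\exp\big((n+1)a-1.4^na/8\big),
\]
whose integral over $a>2$ is $O(n^{-2})$. Since $nP^0$ is Lipschitz and bounded below, these ages change both bounds in \eqref{lip} by $o(1)$.
\end{proof}

\begin{lemma}\label{equiv}
Let $n$ be large and $0<b\le B$.

(a) If a continuous $X$ with values in $\cB$ satisfies $X=\cF[X]$ on $\mathbb R$ or on $(-\infty,0]$, then \eqref{age} is a solution of \eqref{pde}, with activity and mean given by \eqref{scaling}.

(b) Suppose that a solution of \eqref{pde} has $X\in\cB$ on $[0,\tau_1)$, where $\tau_1\le\infty$. Extend $X$ by $X(0)$ to negative times. Then $\zeta=X-\cF[X]$ satisfies $|\zeta|+|\zeta'|\le K_*e^{-\tau}$ on $(0,\tau_1)$. Here $K_*$ depends only on $B$, $n$, $\alpha$, $\lambda$ and an upper bound on $U(0)$.
\end{lemma}

\begin{proof}
(a) The measure \eqref{age} is transported with velocity $c/\rho$, loses mass at rate $V^n/\rho$, and has a unit source at $0$. So
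\[
M'=1-P/\rho=1-e^{n(M-1)}.
\]
The only solution of this equation that is bounded as $\tau\to-\infty$ is $M\equiv1$. Then $P=\rho$ and $Q=m$, as required.

(b) The true distribution and the right side of \eqref{age} agree on neurons of age at most $\tau$. The two remaining measures have bounded supports, and evolve by transport and loss of mass with bounded coefficients. For $\tau\ge2$ their potentials are at least $1.4$, so they lose mass at rate at least one. Hence $M-1$, $P-\rho$, $Q-m$ and their derivatives are $O(e^{-\tau})$. The claim follows because $P$ and $\rho$ are bounded below and $\rho'$ is bounded.
\end{proof}

\paragraph{Bounds on persistent activity.}
The next result makes the reduction global. It shows that no persistent solution lies outside the range of Proposition \ref{reduction}.

\begin{proposition}\label{bounds}
Fix $\alpha_0>0$ and $0\le R<\infty$. There is $K$ such that, for all large $n$, all $\alpha\ge\alpha_0/n^2$ and all $\lambda\le R\alpha$, every persistent solution satisfies
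\[
\mu\le K/n^2,\qquad 1/K\le n\rho\le K,\qquad |m-\tfrac12|\le K/n .
\]
\end{proposition}

\begin{proof}
Constants, and the meaning of ``large $n$'', depend only on $\alpha_0$ and $R$. Let
\[
\Gamma=\sup_\tau\int_\tau^{\tau+1}\nu<\infty,\qquad
\delta=\frac1n\log\Big(e+\frac\Gamma{n\mu}\Big),\qquad
v=\frac1\rho\int V^{n+1}\dd p_\tau .
\]
The mean potential $v$ of the spiking neurons satisfies $v\ge\rho^{1/n}\ge m$, and
\begin{equation}\label{mean}
m'=1-v-(1-\ell)\nu m .
\end{equation}

\emph{Step 1: rough bounds.} Since $m$ is bounded on $\mathbb R$ and $m'\le1-m$, we have $m\le1$. Integrating \eqref{mean} gives $\int_{\tau-1}^\tau\rho^{1/n}\le2$, and \eqref{rho} gives $(\rho^{1/n})'\le1$. Hence $\rho\le3^n$. By \eqref{top} and Lemma \ref{dich}, $\frac12\le U\le3^n/\alpha$ and $(\log U)'\le2-\alpha/\rho$. Integrating over a unit interval,
\begin{equation}\label{rough}
\Gamma/\mu=\sup_\tau\int_\tau^{\tau+1}\rho^{-1}\le2n/\alpha\le Kn^3 .
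\end{equation}

\emph{Step 2: $m\ge1/10$.} Suppose $m(\tau_0)<1/10$. On $[\tau_0,\tau_0+\frac14]$ we have $m\le\frac12$, so potentials above $\frac12$ rise with speed at most one. A spike at a potential above $\frac34$ must then be the first spike of a neuron with $V(\tau_0)>\frac12$. These neurons have mass at most $\frac15$. The other spikes contribute at most $(3/4)^n\Gamma/\mu=o(1)$. This is impossible, because the total is $\frac14$.

\emph{Step 3: weak drift forces $m\approx\frac12$.} We claim that for every $\tau_0$,
\begin{equation}\label{half}
\Big|\int_{\tau_0-1}^{\tau_0}m-\frac12\Big|\le K(E+\delta),\qquad\text{where } E=\int_{\tau_0-2}^{\tau_0}\nu .
\end{equation}
We may assume $E\le1$. For $\tau\in[\tau_0-1,\tau_0]$ and $u\le a\le1$, \eqref{V} gives $|V(\tau-a+u,u)-u|\le E$. So, for $a\le1-E$,
\[
\int_{\tau_0-1}^{\tau_0}\Lambda(\tau,a)\dd\tau\le\frac\Gamma{n\mu}(a+E)^{n+1}\le e^{n(a-1+E+\delta)} .
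\]
Let $\theta(\tau)=\int_0^1(1-S)\dd a$, which is also the mass of the neurons older than $1$. Since $1-S\le\min(1,\Lambda)$, its average over $[\tau_0-1,\tau_0]$ is at most $E+\delta+1/n$. The ages $a\le1$ contribute $\frac12+O(E+\theta)$ to $m$. The others contribute at most $4\theta+4^{1-n}\rho\le4\theta+4(3/4)^n$. This proves \eqref{half}.

\emph{Step 4: $\Gamma\le K/n$.} Put $\Delta=\delta+\sup_\tau\int_\tau^{\tau+1}(1-v)_+$. By \eqref{mean}, Step 2 and $1-\ell\ge1/(1+R)$,
\begin{equation}\label{almost}
m(\tau_2)-m(\tau_1)+\frac1K\int_{\tau_1}^{\tau_2}\nu\le2\Delta\qquad(\tau_1\le\tau_2\le\tau_1+2).
\end{equation}
Choose $\tau_0$ with $m(\tau_0)\ge\sup m-\Delta$. Then \eqref{almost} gives $E\le K\Delta$, and $m(\tau_0)\le m(\tau)+2\Delta$ on $[\tau_0-1,\tau_0]$. By \eqref{half}, $\sup m\le\frac12+K\Delta$. Next choose $\tau_0$ with $m(\tau_0-2)\le\inf m+\Delta$. Again $E\le K\Delta$, and now $m(\tau_0-2)\ge m(\tau)-2\Delta$ on $[\tau_0-1,\tau_0]$. So $\inf m\ge\frac12-K\Delta$. Using \eqref{almost} once more,
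\begin{equation}\label{boot}
\Gamma+\sup|m-\tfrac12|\le K\Delta .
\end{equation}

We apply this twice. First, $(1-v)_+\le\frac1n\log(1+1/\rho)$. Jensen's inequality and \eqref{rough} then give $\Gamma\le K(\log n)/n$.

Consequently $\partial_aV\ge e^{-2\Gamma}\ge\frac23$ for $a\le2$. So $V(\tau,2)\ge\frac43$, and $p_\tau$ has density at most $2$ on $[0,1]$. The fraction of spikes emitted below potential $1-s$ is therefore at most $2e^{-ns}/(n\rho)$. Integrating in $s$,
\[
(1-v)_+\le\frac1n\Big(1+\log\Big(1+\frac2{n\rho}\Big)\Big).
\]
Jensen's inequality now gives $\Delta\le K\delta$. Since $n^2\mu\ge\alpha_0$, \eqref{boot} yields $n\Gamma\le K\log(e+n\Gamma/\alpha_0)$. Thus $\Gamma$, $\delta$ and $|m-\frac12|$ are all at most $K/n$.

\emph{Step 5: the activity.} The potential increases with age, $S\le1$ and $\int S\dd a=1$. Hence
\[
\rho\ge\int_0^1V^n\dd a\ge\frac{e^{-n\Gamma}}{n+1}\ge\frac1{Kn}.
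\]
It follows that $\Lambda\le K(a+\Gamma)^{n+1}$ for $a\le1$, and so $\theta\le K/n$ at all times.

For the upper bound, \eqref{V} gives
\[
V(\tau-r,a-r)=\big(V(\tau,a)-V(\tau,r)\big)e^{\int_{\tau-r}^\tau\nu}.
\]
Inserting this in \eqref{S} shows that $\Lambda/V^n$ is nondecreasing in $a$. In particular $S$ decreases. Since $\theta\le K/n$, we have $S\le\frac12$ at some age $a_0\le1+K/n$, and $V^n\le K$ at that age. Therefore $S\le2e^{-V^n/K}$ at all ages.

As $\partial_aV\ge\frac23$ for $a\le2$, these ages contribute at most $3\int_0^\infty V^ne^{-V^n/K}\dd V\le K/n$ to $\rho$. For $a\ge2$ we have $V\ge\frac43$, so $V^nS^{1/2}\le1/n$. For $a\ge4$ we have $V\ge3\ge\rho^{1/n}$, so $S\le e^{4-a}$ and $\int_0^\infty S^{1/2}\dd a\le6$. Altogether $\rho\le K/n$. Finally, $\mu\le\Gamma\sup\rho\le K/n^2$.
\end{proof}

\section{Invariant distributions}\label{stationary}

We start from the parametrization in \cite{Via}. A non-trivial invariant distribution has $\rho>0$ and density
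\[
\frac{\rho\,e^{-C\Phi(V/V_c)}}{\mu(V_c-V)}\quad\text{on }[0,V_c),\qquad
C=\frac{V_c^n}\mu,\qquad \Phi(u)=\int_0^u\frac{s^n}{1-s}\dd s .
\]
Normalization determines $\rho$. The remaining condition, $\mu V_c=\rho+\lambda m$, reads
\begin{equation}\label{H}
H(C):=C^{1/n}\int_0^1\frac{1-\ell u}{1-u}\,e^{-C\Phi(u)}\dd u=\mu^{-1/n}.
\end{equation}

\begin{theorem}\label{count}
Let $n\ge2$. For each $\ell<1$ there is $\mu_c(n,\ell)\in(0,\infty)$ such that the number of non-trivial invariant distributions is two for $\mu<\mu_c$, one for $\mu=\mu_c$, and zero for $\mu>\mu_c$. For $\ell=1$ there is exactly one.
\end{theorem}

The case $\ell=1$ is due to \cite{FL}, and the same argument covers it.

\begin{proof}
Substituting $s=\Phi(u)$,
\[
H(C)=C^{1/n}\int_0^\infty e^{-Cs}s^{1/n-1}\psi\dd s,\qquad \psi=(1-\ell u)u^{-n}\Phi(u)^{1-1/n}.
\]
Let $\chi=(1-u)\Phi/u^{n+1}=\frac1{n+1}-\sum_{j\ge1}\frac{u^j}{(n+j)(n+j+1)}$. The derivative ${\rm d}\psi/{\rm d}u$ has the sign of
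\[
\frac{n-1}n(1-\ell u)-\big(n-(n-1)\ell u\big)\chi=\sum_{j\ge0}h_ju^j,
\]
where
\[
h_0=-\frac1{n(n+1)},\qquad
h_j=\frac{n(n+j-1)-(n-1)\ell(n+j+1)}{(n+j-1)(n+j)(n+j+1)}\quad(j\ge1).
\]
The numerator increases to infinity with $j$. So there is $j_0\ge1$ such that $h_j<0$ exactly for $j<j_0$. The series divided by $u^{j_0}$ is strictly increasing, with limit $\frac{n-1}n(1-\ell)$ at $u=1$. Hence $\psi$ takes each value at most twice, and at most once if $\ell=1$.

By Laguerre's rule of signs \cite[Part V]{PS}, a Laplace transform has at most as many real zeros as the transformed function has sign changes. Subtracting a constant from $\psi$ subtracts a constant from $H$. So $H$ also takes each value at most twice, and at most once if $\ell=1$.

As $C\to\infty$, the integral in \eqref{H} is at least of order $C^{-1/(n+1)}$, so $H\to\infty$. As $C\to0$, we have $H\ge(1-\ell)C^{1/n-1}\to\infty$ if $\ell<1$, and $H\to0$ if $\ell=1$. For $\ell<1$ the minimizer is unique, since otherwise a slightly larger value would be taken more than twice. The theorem follows.
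\end{proof}

\paragraph{Steep firing rates.}
Write $\cE(x,w)=(\cE_1,\cE_2)$ for the value of $\cE$ on a constant function. By \eqref{lip}, the equation $w=\cE_2(x,w)$ has a unique solution $w=h(x)$, continuous in $x$. Put
\begin{equation}\label{Psi}
\Psi(x)=x-\cE_1(x,h(x))=x+O(\eta_n).
\end{equation}
Constant solutions of $X=\cF[X]$ correspond to roots of $\Psi(x)=\frac{1-\ell}2be^x$.

Fix $\ell$ and $b>0$ with $b(1-\ell)<2/e$, that is, $n^2\alpha<2g/e$. The equation $x=\frac{1-\ell}2be^x$ has a simple root $x_*\in[0,1)$. If $\ell<1$, it has a second simple root $x^*>1$. Take $B$ large enough to contain both. For large $n$, Lemma \ref{equiv}(a) gives an invariant distribution near each root, and by Theorem \ref{count} there are no other non-trivial ones. We call them the \emph{upper} and \emph{lower} states. Their activities satisfy $n\rho\to ge^{-x_*}$ and $n\rho\to ge^{-x^*}$. If instead $b(1-\ell)>2/e$, there is no root, and Proposition \ref{bounds} shows that no non-trivial invariant distribution exists for large $n$.

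\section{Stability of the invariant distributions}\label{stability}

\paragraph{Gap junctions weaker than twice the leakage.}
We will use the Cusa--Huygens inequality in the form
\begin{equation}\label{CH}
1-\cos\omega<3\Big(1-\frac{\sin\omega}\omega\Big)\qquad(\omega>0).
\end{equation}
It holds because $\omega-3\sin\omega/(2+\cos\omega)$ vanishes at $0$ and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$.

\begin{theorem}\label{main}
For every $R\in[0,2)$ and $\alpha_0>0$ there is $n_0$ with the following property. If $n\ge n_0$, $\alpha\ge\alpha_0/n^2$ and $0\le\lambda\le R\alpha$, then every solution of \eqref{pde} with compactly supported initial distribution converges, as $t\to\infty$, to $\delta_0$ or to one of the at most two non-trivial invariant distributions.
\end{theorem}

\begin{proof}
Suppose the solution does not converge to $\delta_0$. By Lemma \ref{dich} and Proposition \ref{bounds}, there is $B=B(R,\alpha_0)$ such that $b\le B$ and $X\in\cB$ from some time on. Take that time as $\tau=0$ and extend $X$ by a constant to the past. By Lemma \ref{equiv}(b),
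\begin{equation}\label{forward}
X=(b\,k*y,0)+\cE[X]+\zeta\qquad(\tau\ge0).
\end{equation}
Let $\|\cdot\|$ be the norm of $L^2(0,N)$. Constants $K$ depend only on $B$. Terms $O(1)$ may depend on $n$ and on the solution, but not on $N$. Note that $X'$ is bounded.

\emph{Step 1: $(k*y)'$ controls $X'$.} Let $D(\tau)=\sup_{r\ge0}e^{-r}|X'(\tau-r)|$. Applying \eqref{lip} to $X$ and its translates gives $|\cE[X]'|\le\eta_nD$. Hence
\begin{equation}\label{der}
|X'|\le b|(k*y)'|+\eta_nD+K_*e^{-\tau}.
\end{equation}
We have $|(k*y)'(\tau)|\le\int_{\tau-1}^\tau|y'|$ and $e^{-r}D(\tau-r)\le D(\tau)$. For $\eta_n\le\frac12$, it follows that
\[
D(\tau)\le K\int_0^\infty e^{-r}|y'(\tau-r)|\dd r+2K_*e^{-\tau}.
\]
By Young's inequality, $\|D\|\le K\|X'\|+O(1)$. Inserting this in \eqref{der} gives, for large $n$,
\begin{equation}\label{one}
\|X'\|\le K\|(k*y)'\|+O(1).
\end{equation}

\emph{Step 2: an almost exact derivative.} Let $J(\tau)=\int_0^\infty e^{-r}|X'(\tau-r)|\dd r$. Then $\|J\|\le\|X'\|$ and $\sup_re^{-r}|X(\tau-r)-X(\tau)|\le J(\tau)$. Comparing $X$ with the constant function equal to $X(\tau)$,
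\[
|\cE[X](\tau)-\cE(x(\tau),w(\tau))|\le\eta_nJ(\tau).
\]
The second component of \eqref{forward} gives $|w-h(x)|\le2\eta_nJ+2|\zeta|$. With $\Psi$ as in \eqref{Psi}, the first component then gives
\[
|\Psi(x)-b\,k*y|\le2\eta_nJ+2|\zeta| .
\]
Multiply by $y'$ and integrate. Since $\Psi(x)y'$ is the derivative of a bounded function,
\begin{equation}\label{two}
b\,\Big|\int_0^Ny'\,(k*y)\dd\tau\Big|\le K\eta_n\|X'\|^2+O(1).
\end{equation}

\emph{Step 3: coercivity.} Write $y_r=y(\cdot-r)$, $q(r)=\|y-y_r\|^2$ and $\Sigma=\int_0^1q(r)\dd r$. Apply Plancherel's theorem to $y\mathbf 1_{[0,N]}$. Up to $O(1)$, the quantities $q(1)$ and $\Sigma$ are its quadratic forms with multipliers $2(1-\cos\omega)$ and $2(1-\sin\omega/\omega)$. By \eqref{CH},
\[
q(1)\le3\Sigma+O(1).
\]
Direct differentiation gives
\[
(k*y)'=\int_0^1(y-y_r)\dd r-\frac\ell2(y-y_1).
\]
In particular $\|(k*y)'\|^2\le4\Sigma+O(1)$. Also $\int_0^Ny(y-y_r)=\frac12q(r)+O(1)$. Integrating by parts,
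\begin{equation}\label{three}
-\int_0^Ny'\,(k*y)\dd\tau=\frac12\Sigma-\frac\ell4q(1)+O(1)\ge\frac{2-3\ell}4\,\Sigma-O(1).
\end{equation}

\emph{Step 4: conclusion.} Combining \eqref{one}, \eqref{two} and \eqref{three},
\[
b(2-3\ell)\Sigma\le K\eta_n\Sigma+O(1).
\]
Here $b\ge\alpha_0/g$ and $2-3\ell\ge(2-R)/(1+R)$. So $\Sigma=O(1)$ once $n\ge n_0(R,\alpha_0)$, and \eqref{one} gives $X'\in L^2(0,\infty)$.

Every limit of translates of the solution thus has constant $X$. It is persistent, so by \eqref{age} it is an invariant distribution. The set of limit points of $p_t$ is connected, and it is finite by Theorem \ref{count}. It is therefore a single point.
\end{proof}

\paragraph{Loss of stability of the upper state.}
Linearizing $x=b\,k*e^x$ at $x_*$ gives the characteristic function
\[
F(z)=1-A\hat k(z),\qquad \hat k(z)=\int_0^1k(r)e^{-zr}\dd r,\qquad A=be^{x_*}.
\]
We have $A(1-\ell)=2x_*<2$. On this range, $b=Ae^{-A(1-\ell)/2}$ is an increasing function of $A$. Define
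\[
\ell_*(\omega)=1+\cot^2\frac\omega2-\frac2\omega\cot\frac\omega2,\qquad
A_*(\omega)=\frac{\omega^2}{2-\omega\cot(\omega/2)} .
\]
On $(0,2\pi)$ we have $\frac\omega2\cot\frac\omega2=1-\sum_{j\ge1}a_j\omega^{2j}$, with $a_j>0$ and $a_1=\frac1{12}$. Therefore
\[
\ell_*=8\sum_{j\ge1}ja_j\omega^{2j-2},\qquad 1/A_*=2\sum_{j\ge1}a_j\omega^{2j-2}.
\]
As $\omega$ goes from $0$ to $\pi$, $\ell_*$ increases from $\frac23$ to $1$, and $A_*$ decreases from $6$ to $\pi^2/2$. For $\ell\in(\frac23,1]$, define $\omega_H\in(0,\pi]$, $A_H$ and $b_H$ by
\begin{equation}\label{hopf}
\ell_*(\omega_H)=\ell,\qquad A_H=A_*(\omega_H),\qquad b_H(\ell)=A_He^{-A_H(1-\ell)/2}.
\end{equation}
Note that $A_H(1-\ell)<2$.

\begin{lemma}\label{roots}
Let $A>0$ and $A(1-\ell)<2$.

(a) If $\ell\le\frac23$, or if $\ell>\frac23$ and $A<A_H$, then $F$ has no zero with $\re z\ge0$.

(b) If $\ell>\frac23$ and $A=A_H$, the only zeros of $F$ on the imaginary axis are $\pm i\omega_H$. The function $\im\hat k(i\omega)$ changes sign at $\omega_H$.

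(c) If $\ell>\frac23$ and $A>A_H$, then $F$ has a zero with $\re z>0$.
\end{lemma}

\begin{proof}
We have $F(0)>0$ and
\[
\hat k(i\omega)=\frac{1-\cos\omega}{\omega^2}-\frac{\ell\sin\omega}{2\omega}
+i\Big(\frac{\ell(1-\cos\omega)}{2\omega}-\frac{\omega-\sin\omega}{\omega^2}\Big).
\]
Let $\omega>0$. The imaginary part is negative if $\omega\in2\pi\mathbb N$, and by \eqref{CH} it is always negative if $\ell\le\frac23$. For $\omega\notin2\pi\mathbb N$ it has the sign of $\ell-\ell_*(\omega)$. So $F(i\omega)=0$ exactly when $\ell=\ell_*(\omega)$ and $A=A_*(\omega)$.

For $\omega<2\pi$ this means $\omega=\omega_H$ and $A=A_H$. For $\omega>2\pi$, the condition $\ell_*(\omega)\le1$ forces $\cot(\omega/2)\ge0$, and then $A\ge\omega^2/2>A_H$. This proves (b).

For small $A$ there are no zeros with $\re z\ge0$. Since $|\hat k(z)|\le2/|z|$ in this half-plane, zeros can enter it only through the imaginary axis as $A$ increases. This proves (a).

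For (c), use the argument principle on the half-strip $\re z>0$, $|\im z|<2\pi$. On its upper edge,
\[
\im F(\sigma+2\pi i)=A\int_0^1k(r)e^{-\sigma r}\sin(2\pi r)\dd r>0,
\]
because $k(r)>\max(0,k(r+\frac12))$ for $0<r<\frac12$. Follow the boundary from $+\infty+2\pi i$ to $2\pi i$ and then down to $0$. The function $F$ starts at $1$ and stays in the upper half-plane until it reaches $F(i\omega_H)=1-A/A_H<0$. It then stays in the lower half-plane until it reaches $F(0)>0$. Its argument increases by $2\pi$. By symmetry, the half-strip contains two zeros.
\end{proof}

Stability below is in the sense of Lyapunov, for $W_1$, among initial distributions supported in a fixed, sufficiently large, compact interval.

\begin{theorem}\label{local}
Fix $\ell\in[0,1]$ and $b>0$ with $b(1-\ell)<2/e$, and let $\mu=gb/n^2$. For all large $n$:

(a) the upper state is asymptotically stable if $\ell\le\frac23$, or if $\ell>\frac23$ and $b<b_H(\ell)$;

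(b) the upper state is unstable if $\ell>\frac23$ and $b>b_H(\ell)$;

(c) the lower state, which exists when $\ell<1$, is unstable.
\end{theorem}

\begin{proof}
We use the Paley--Wiener theorems \cite[Ch.~2]{GLS}. If $f\in L^1(0,\infty)$ and $1-\hat f$ has no zero on the imaginary axis, then $\delta_0-f$ has a convolution inverse $\delta_0+f_1$ with $f_1\in L^1(\mathbb R)$. If there is no zero with $\re z\ge0$, then $f_1$ is supported in $[0,\infty)$.

Let $X_n$ be the constant solution in question. For the lower state, take $A=be^{x^*}$. With $d=(d_1,d_2)=X-X_n$, write
\[
\cF[X]-X_n=(A\,k*d_1,0)+\cN[d].
\]
Then $\cN[0]=0$. On $|d|\le\varrho$, the Lipschitz constant of $\cN$ in the sense of \eqref{lip} is $O(\varrho)+o(1)$. We make it as small as needed by fixing $\varrho$ small and then taking $n$ large.

(a) Let $\varepsilon>0$ be small, and choose $\tau_0$ with $K_*e^{-\tau_0}\le\varepsilon$. Extend $X$ to the past as in Lemma \ref{equiv}(b). By continuous dependence, $|d|\le\varepsilon$ on $(-\infty,\tau_0]$ if the initial distribution is close enough to the upper state. As long as $|d|\le\varrho$,
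\[
d-(A\,k*d_1,0)=\cN[d]+\zeta,\qquad |\zeta|\le K\varepsilon .
\]
The bound on $\zeta$ follows from $|d|\le\varepsilon$ before $\tau_0$, and from Lemma \ref{equiv}(b) afterwards.

By Lemma \ref{roots}(a), the operator on the left has a bounded inverse that involves only the past. So $\sup|d|\le\frac12\sup|d|+K\varepsilon$ up to any such time. Thus $|d|\le2K\varepsilon<\varrho$ forever. Since $\zeta\to0$ and the memory in \eqref{lip} fades, the same equation gives $\limsup|d|\le\frac12\limsup|d|$, so $d\to0$. Finally, $p_\tau$ differs from \eqref{age} by $O(e^{-\tau})$, and \eqref{age} depends continuously on the past of $X$. This gives stability and convergence in $W_1$.

(b), (c) In both cases $F$ has a zero $z_0$ with $\re z_0>0$. For (b) this is Lemma \ref{roots}(c). For (c) it follows from $F(0)=1-x^*<0$ and $F(+\infty)=1$.

Choose $\sigma\in(0,\re z_0)$ with no zero of $F$ on $\re z=\sigma$. Work with continuous functions on $(-\infty,0]$ and the norm $\sup e^{-\sigma\tau}|d|$. The map $d\mapsto d-(A\,k*d_1,0)$ has a bounded right inverse $G$: extend a function by a constant to $\tau>0$, and apply the Paley--Wiener theorem to $Ae^{-\sigma r}k(r)$. For small $\varepsilon>0$, the contraction principle gives a non-zero solution of
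\[
d=\varepsilon(\re e^{z_0\tau},0)+G\cN[d].
\]
By Lemma \ref{equiv}(a), it defines a non-stationary solution of \eqref{pde} with bounded supports that tends to the invariant distribution as $t\to-\infty$. That distribution is therefore unstable.
\end{proof}

Without leakage, $b_H(1)=\pi^2/2$, so the stability boundary on this scale is $\lambda=\pi^2g/(2n^2)$. Now fix $\lambda=g\lambda_0/n^2$ with $4/e<\lambda_0<\pi^2/2$. For large $n$ the active state is stable at $\alpha=0$. As $n^2\alpha/g$ increases to $2/e$, we have $A\to e\lambda_0+2>6$, while $\ell$ stays above $\frac23$. So for fixed $n^2\alpha/g$ slightly below $2/e$ and large $n$, the upper state exists and is unstable. Leakage can thus destabilize the active state, as asked in \cite{Via}.

\paragraph{Gap junctions stronger than twice the leakage.}
Oscillations occur near every point of the curve \eqref{hopf}.

\begin{theorem}\label{periodic}
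Fix $\ell\in(\frac23,1]$ and $\varepsilon>0$. There is $\delta>0$ such that, for all large $n$, there is $b$ with $|b-b_H(\ell)|<\varepsilon$ for which \eqref{pde}, with $\mu=gb/n^2$, has a periodic solution with $\max\rho\ge(1+\delta)\min\rho>0$. The mean number of spikes per neuron in one period is within $\varepsilon$ of $2\pi/\omega_H$.
\end{theorem}

\begin{proof}
Use $(A,\omega)$ near $(A_H,\omega_H)$ as parameters, with $x_*=A(1-\ell)/2$ and $b=Ae^{-x_*}$. We look for
\[
X(\tau)=\big(x_*+f(\omega\tau),\,\tilde w(\omega\tau)\big),
\]
with $f$ and $\tilde w$ continuous and $2\pi$-periodic. Let $T_\omega f(s)=\int_0^1k(r)f(s-\omega r)\dd r$. This operator is compact in the uniform norm, depends continuously on $\omega>0$ in operator norm, and multiplies $e^{ijs}$ by $\hat k(ij\omega)$. The equation $X=\cF[X]$ becomes
\begin{equation}\label{LS}
f-AT_\omega f=AT_\omega(e^f-1-f)+\cE_1[X],\qquad \tilde w=\cE_2[X].
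\end{equation}

By Lemma \ref{roots}(b) and the Fredholm alternative, $I-AT_\omega$ is invertible on the functions with no first harmonic. The inverse is bounded uniformly on a small closed rectangle centered at $(A_H,\omega_H)$. The imaginary part of $1-A\hat k(i\omega)$ has strictly opposite signs on the two sides where $\omega$ is constant. If the rectangle is thin enough in $\omega$, the real part has strictly opposite signs on the two sides where $A$ is constant. Fix such a rectangle, on which $b$ and $2\pi/\omega$ are within $\varepsilon$ of their central values.

Write $f=\delta\cos s+f^\perp$, where $f^\perp$ has no first harmonic, and discard the first harmonic of the first equation in \eqref{LS}. For small $\delta$ and large $n$, \eqref{lip} and the contraction principle solve the remaining equations, with $(f^\perp,\tilde w)=O(\delta^2+\eta_n)$. The contraction is uniform, and for fixed $(f^\perp,\tilde w)$ it is continuous in $(A,\omega)$. So its fixed point is continuous in $(A,\omega)$.

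After division by $\delta$, the discarded equation reads
\[
1-A\hat k(i\omega)=O(\delta+\eta_n/\delta),
\]
with a continuous right side. Fix $\delta$ small and take $n$ large, so that the signs on the four sides are preserved. The Poincar\'e--Miranda theorem gives a solution $(A,\omega)$ in the rectangle.

Lemma \ref{equiv}(a) now gives a solution of \eqref{pde} with period $2\pi/\omega$ in $\tau$. It is also periodic in $t$, since ${\rm d}t={\rm d}\tau/\rho$. The first harmonic of $x$ has amplitude $\delta$, so $\max x-\min x\ge\delta$.
\end{proof}

As $\ell\downarrow\frac23$, we have $(1-\ell)b_H(\ell)\to2/e$. So for every $R>2$ and every $\alpha_0<2g/e$, the conclusion of Theorem \ref{main} fails for all large $n$. The constant $2$ cannot be increased.

\section{Conclusions}\label{conclusions}

The shape of an invariant distribution depends on leakage and gap junctions only through $C=\phi(V_c)/(\alpha+\lambda)$, but the dynamics distinguishes them sharply. For steep rates and leakage at least of order $n^{-2}$, a ratio $\lambda/\alpha$ bounded below two makes every compactly supported solution converge. Every fixed ratio above two allows periodic activity at a suitable leakage.

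The kernel $k(r)=1-r-\ell/2$ explains the difference. Leakage lowers the potential throughout the interval between two spikes. Gap junctions raise it during the first half of that interval and lower it during the second. They therefore add a delayed negative feedback, which can produce oscillations once $\ell>2/3$.

In the plane $(n^2\alpha/g,\,n^2\lambda/g)$, the limiting stability boundary runs from $(0,\pi^2/2)$ to $(2/e,4/e)$, where it meets the line on which the two active states merge. Along it, the number of spikes per neuron and per cycle grows from two to infinity.

Several questions remain. Our bound on $n$ is not explicit, so we do not settle whether $n=7$ is the first power that allows stable oscillations, as the simulations in \cite{Via} suggest. Theorem \ref{main} covers neither the ratio $\lambda=2\alpha$ itself nor leakage much smaller than $n^{-2}$. Finally, we have not determined whether the periodic solutions of Theorem \ref{periodic} are stable.

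\end{document}
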